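# Deleting Samples from the Recursive Fréchet Mean: A Sharp Law of Large Numbers on Non-Positively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The incremental Fréchet expectation estimator (iFEE) absorbs a sample by moving towards it along a geodesic. Cheng, Ho, Salehian and Vemuri also use the reverse move to delete a sample. In Euclidean space this is exact, but on a curved manifold the deleted sample leaves a trace. We ask how much insertion and deletion the estimator can undergo before it stops estimating the mean. We answer this for compactly supported i.i.d. data on simply connected, complete, non-positively curved manifolds, and for every data-independent update schedule that keeps the sample size of order $n$. The truncated mean squared error is at most of order $1/n+(C+Q)/n^4$. Here $C$ counts the pairs of samples whose lifetimes cross, and $Q$ sums the squared changes in sample size over the lifetimes. If the data have a density and the curvature at the mean is nonzero, the estimator is consistent if and only if $C+Q=o(n^4)$, and it keeps the rate $1/n$ if and only if $C+Q=O(n^3)$. At constant sample size we also identify the critical limit, a diffusion driven by Lie brackets that depends on the schedule only through its clock $C/n^4$.

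**Key words:** Fréchet expectation, deletion, sliding window, law of large numbers, diffusion limit

## 1 Introduction

Data sets shrink as well as grow. A tracker discards old frames, a cluster gives up points, and a database honors requests for removal. An incremental estimator for such data needs a rule for deleting a sample. For the average $m$ of $k$ vectors, the rule for deleting $x$ is
$$m\mapsto m-\frac{x-m}{k-1}. \tag{1}$$
After any sequence of insertions and deletions, the result is the average of the remaining samples. The history of the data set is irrelevant.

On a simply connected, complete manifold $\mathscr M$ of non-positive sectional curvature, the expectation of a distribution $P$ is replaced by its Fréchet expectation
$$\mathbf m=\arg\min_{p\in\mathscr M}\int \mathbf d^2(p,x)\,dP(x).$$
The iFEE of Cheng et al. [1], which is Sturm's inductive mean [2], moves the current estimate a fraction $1/k$ of the way towards the $k$-th sample. After $n$ samples its mean squared error is at most $\mathbf{Var}(x)/n$ [1, 2]. In their application to K-means clustering [1, Section 4.2], Cheng et al. also remove samples, using the same geodesic formula with suitably changed weights. Their convergence theorem does not cover this operation. Its proof rests on the contraction produced by an insertion, and a deletion undoes that contraction.

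In this paper we determine when the law of large numbers survives deletions. The estimator remembers its history in two ways. First, if $x$ is inserted before $y$ and deleted while $y$ is present, the updates leave behind a commutator of size $n^{-2}$. Second, if the sample size changes by $\Delta$ between the insertion and the deletion of $x$, the two updates fail to cancel by an amount of order $|\Delta|n^{-2}$. Both effects vanish in Euclidean space. We prove that they accumulate like the steps of a random walk, although they are strongly dependent and the schedule is arbitrary. For example, a sliding window of length $n$ keeps its accuracy for order $n^2$ steps and loses consistency after order $n^3$ steps, even though the distribution never changes.

The proof factors the estimate into a product of maps, one for each sample present, applied to a slowly moving point. If the factors are sorted by their future deletion times, a deletion removes the outermost factor and leaves the slow point fixed. All the damage is thereby charged to the insertions, where the new sample is independent of the past and martingale methods apply.

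## 2 Algorithm and Convergence Analysis

Throughout, $\mathscr M$ is a smooth manifold as above, and $x_1,x_2,\dots$ are i.i.d. samples from a distribution $P$ with compact support $S$. We use the vector fields
$$V_x(p)=\mathbf{Log}_p(x),\qquad \bar V=\mathbf EV_x,\qquad W_x=V_x-\bar V .$$
Let $H_x=-\nabla V_x$ be the Hessian of $\frac12\mathbf d^2(\cdot,x)$, and put $H=\mathbf EH_x(\mathbf m)$. Recall that $\bar V(\mathbf m)=0$, $H_x\ge I$ and $H_xV_x=V_x$.

We call $P$ *non-flat* if it has a density and $H\ne I$. This holds whenever $P$ has a density and some sectional curvature at $\mathbf m$ is nonzero. Indeed, let $\gamma:[0,1]\to\mathscr M$ be the geodesic from $\mathbf m$ to $x$, and $J$ the Jacobi field with $J(0)=v$ and $J(1)=0$. Then
$$\langle H_xv,v\rangle=\int_0^1\big(|J'|^2-\langle R(J,\gamma')\gamma',J\rangle\big),\qquad \int_0^1|J'|^2\ge|v|^2 .$$
Thus $H=I$ forces $\langle R(v,u)u,v\rangle=0$ for a set of vectors $u$ of positive measure. Since this expression is a polynomial in $u$, it then vanishes for all $u$.

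### 2.1 The iFEE with Deletions

The flow of $V_x$ is $\varphi_x^s(p)=\mathbf{Exp}_x(e^{-s}\mathbf{Log}_xp)$. Put $\varepsilon_k=\log\frac k{k-1}$. The estimate starts at $x_1$ and is updated as follows.

1. Inserting $x$, so that the size becomes $k$, maps $p$ to $\varphi_x^{\varepsilon_k}(p)=\mathbf{Exp}_p\big(\tfrac1k\mathbf{Log}_px\big)$.
2. Deleting $x$ from a set of size $k$ maps $p$ to $\varphi_x^{-\varepsilon_k}(p)=\mathbf{Exp}_p\big(-\tfrac1{k-1}\mathbf{Log}_px\big)$.

The second map is the inverse of the first, and in Euclidean space it is Equation 1.

Fix an integer $\Lambda\ge2$. A *schedule* first inserts $x_1,\dots,x_n$ and then performs $T$ further operations. Each operation inserts the next unused sample or deletes a sample that is present, and the size stays in $[n,\Lambda n]$. The schedule is deterministic; schedules independent of the data are covered by conditioning. In a *replacement schedule*, insertions and deletions alternate. We write $m_t$ for the estimate after $t$ of the further operations, and measure the final error by
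$$\mathcal R=\mathbf E\min\{\mathbf d^2(m_T,\mathbf m),1\}.$$
Thus $\mathcal R\to0$ is equivalent to convergence in probability.

Let $I_j$ be the set of $i<j$ such that $x_i$ is deleted while $x_j$ is present. We call such a pair a *crossing*, and put
$$c_j=|I_j|,\qquad b_i=|\{j:i\in I_j\}|.$$
Both numbers are at most $\Lambda n$. Let $k_j^+$ be the size just after the insertion of $x_j$, and $k_j^-$ the size just before its deletion. If $x_j$ is never deleted, set $k_j^-=k_j^+$. With $\Delta_j=k_j^+-k_j^-$, define
$$C=\sum_{j>n}c_j,\qquad Q=\sum_{j>n}\Delta_j^2 .$$
For replacement schedules, $Q=0$.

Finally, for independent $x,y\sim P$, let
$$Z=[W_x,W_y],\qquad \mathcal Lf=\tfrac12\,\mathbf E\,Z(Zf). \tag{2}$$
The operator $\mathcal L$ has smooth coefficients and a non-negative second-order part. Its martingale problem therefore has a unique solution up to the exit from any ball [3, Chapters 5, 6 and 10]. We denote by $\Xi(s)$ the resulting diffusion started at $\mathbf m$.

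### 2.2 The Example of $\mathbb P(\ell)$

On the space $\mathbb P(\ell)$ of $\ell$-by-$\ell$ positive-definite matrices with the affine-invariant metric, both updates have the form
$$p\mapsto p^{1/2}\big(p^{-1/2}xp^{-1/2}\big)^{a}p^{1/2},$$
with $a=1/k$ for an insertion and $a=-1/(k-1)$ for a deletion. For $\ell\ge2$ the curvature tensor vanishes nowhere, so every compactly supported distribution with a density is non-flat. Moreover, $\Xi$ does not explode on $\mathbb P(\ell)$, or on any other symmetric $\mathscr M$ (Appendix A.6). Both theorems below therefore apply in full to these distributions.

### 2.3 Convergence Analysis

We identify $\mathscr M$ with $\mathbf T_{\mathbf m}$ by $\mathbf{Log}_{\mathbf m}$, so that $\mathbf m=0$ and $\mathbf d(p,\mathbf m)=|p|$. Derivatives $D$ and $C^q$ norms $\|\cdot\|_q$ refer to these coordinates. Put $\theta=1/n$.

For a random smooth function or vector field $X$ supported in a fixed ball, we write

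- $X=O(\delta)$ if $\|X\|_q\le K_q\delta$ almost surely for every $q$;
- $X=O_*(\delta)$ if $(\mathbf E\|X\|_q^p)^{1/p}\le K_{p,q}\delta$ for all finite $p,q$.

The same notation is used for numbers and points. Constants, including $K$ and $c>0$, may depend on $\mathscr M$, $P$, $\Lambda$ and the test function, but never on $n$ or the schedule.

An insertion followed at once by the deletion of the same sample can be erased without changing $m_T$, $C$ or $Q$. We may therefore assume that the schedule is *reduced*, meaning that it contains no such pair. If operation $t$ inserts $x_j$, define
$$w_t=\theta^4(c_j+\Delta_j^2),\qquad u_t=\theta^{1/2}(w_t+\theta^4b_j)+\theta^6 .$$
If it is a deletion, put $w_t=0$ and $u_t=\theta^6$. Then $\sum_tw_t=(C+Q)/n^4$ and $w_t,u_t\le K\theta^2$.

The $u_t$ will serve as error terms. For every interval $J$ of times,
$$\sum_{t\in J}u_t\le K\theta^{1/2}\sum_{t\in J}w_t+K\theta^2. \tag{3}$$
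To see this, let sums over $j$ range over the samples inserted during $J$. If the older member of a crossing is inserted during $J$ and the younger one after $J$, then the older one is present at the end of $J$. Hence $\sum b_j\le\sum c_j+(\Lambda n)^2$. Also, every insertion followed at once by a deletion has $c_j\ge1$, and runs of operations of one kind have length at most $\Lambda n$. Hence $|J|\le2\Lambda n(1+\sum c_j)$. These two bounds give Equation 3.

Let $\mathcal F_t$ be generated by the samples inserted up to time $t$, and let $n\sigma_t$ be the size at that time. The main step of the analysis is the following proposition, whose proof is in the appendix.

**Proposition 1.** *Let $f$ be smooth and constant outside a compact set. There is a smooth compactly supported $\chi$ with the following property, where $\psi^s$ denotes the flow of $\chi\bar V$. For large $n$ and every reduced schedule, there are $\mathcal F_t$-measurable points $z_t$ and random functions $L_t=O_*(w_t)$ such that:*

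*(a) $m_t=\psi^{\log\sigma_t}(z_t+\delta_t)$ with $\delta_t=O_*(\theta^{1/2})$.*

*(b) $\mathbf E[f(z_t)\mid\mathcal F_{t-1}]=f(z_{t-1})+L_t(z_{t-1})+O_*(u_t)$. If operation $t$ inserts $x_j$, then $L_t$ depends only on $(x_i)_{i\in I_j}$.*

*(c) If $P$ is non-flat and $f(p)=|p|^2$ near $0$, then $\mathbf EL_t(0)\ge cw_t$.*

*(d) For a replacement schedule, $\mathbf EL_t=w_t\mathcal Lf+O(\theta^{1/2}w_t)$.*

**Theorem 1.** *There is a constant $K=K(\mathscr M,P,\Lambda)$ such that, for every $n$ and every schedule,*
$$\mathcal R\le K\Big(\frac1n+\frac{C+Q}{n^4}\Big).$$
*If $P$ is non-flat, there is also $c=c(\mathscr M,P,\Lambda)>0$ such that*
$$\mathcal R\ge c\min\Big\{1,\frac{C+Q}{n^4}\Big\}-\frac Kn .$$
*In that case, along any sequence of schedules with $n\to\infty$, the estimate converges to $\mathbf m$ in probability if and only if $C+Q=o(n^4)$, and $\mathcal R=O(1/n)$ if and only if $C+Q=O(n^3)$.*

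*Proof.* By enlarging $K$ we may assume that $n$ is large. Choose a smooth $f$ that equals $|p|^2$ for $|p|\le1$, lies in $[1,2]$ for $|p|\ge1$, and is constant for $|p|\ge2$. Put $e_t=\mathbf Ef(z_t)$.

The maps $\psi^{\log\sigma}$, $1\le\sigma\le\Lambda$, fix $0$ and are uniformly bi-Lipschitz. So (a) gives
$$\mathcal R\le K(e_T+\theta),\qquad e_T\le K(\mathcal R+\theta). \tag{4}$$
Likewise $e_0\le K\theta$, because $\mathbf E|m_0|^2\le\mathbf{Var}(x)/n$. By (b),
$$|e_t-e_{t-1}|\le K(w_t+u_t). \tag{5}$$
Summing this and using Equations 3 and 4 proves the upper bound.

For the lower bound, note that $|L_t(z)-L_t(0)|\le2\|L_t\|_1\sqrt{f(z)}$. Parts (b) and (c) and the Cauchy–Schwarz inequality give
$$e_t-e_{t-1}\ge\big(c-K\sqrt{e_{t-1}}\big)w_t-Ku_t .$$
Hence there are constants $c',c''>0$ such that
$$e_t-e_{t-1}\ge c'w_t-Ku_t\qquad\text{whenever }e_{t-1}\le c''. \tag{6}$$

If $e_t\le c''$ for all $t<T$, then Equations 3 and 6 give $e_T\ge\frac12c'\sum w_t-K\theta^2$. Otherwise let $s<T$ be the last index with $e_s>c''$. Equation 5 gives $e_{s+1}\ge c''-K\theta^2$. Summing Equation 6 over $t>s+1$ and using Equation 3 then gives $e_T\ge c''-K\theta^2$. In both cases Equation 4 completes the proof. ∎

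At the threshold of consistency, the estimate has a limit law that is the same for all replacement schedules.

**Theorem 2.** *Suppose that $\Xi$ does not explode. For any sequence of replacement schedules with $n\to\infty$ and $C/n^4\to\tau<\infty$, the estimate $m_T$ converges in distribution to $\Xi(\tau)$.*

*Proof.* We may assume that the schedules are reduced, so that $T\le2C+1=O(n^4)$. Put
$$\tau_t=\sum_{t'\le t}w_{t'},\qquad t(s)=\max\{t\le T:\tau_t\le s\},\qquad \Xi_n(s)=m_{t(s)} .$$
We regard $\Xi_n$ as a process in the one-point compactification of $\mathscr M$, equipped with the spherical metric.

*Tightness.* Fix $f\in C_c^\infty(\mathscr M)$. Since $1\le\sigma_t\le1+\theta$, part (a) gives $m_t-z_t=O_*(\theta^{1/2})$. Taking a moment of order greater than $8$ shows that $\max_t|m_t-z_t|\to0$ in $L^1$. By (b) and Equation 3,
$$f(\Xi_n(s))-\sum_{t\le t(s)}L_t(m_{t-1}) \tag{7}$$
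is a martingale plus an error whose supremum tends to $0$ in $L^1$.

Consider the adapted process equal to $L_t(m_{t-1})/w_t$ on $[\tau_{t-1},\tau_t)$ and to $0$ after $\tau_T$. It is bounded in $L^2$. Its integral over $[0,s]$ differs from the sum in Equation 7 by at most $\max_t\|L_t\|_0$. This tends to $0$ in $L^2$, because $\sum w_t^2\to0$.

In a compact state space, such an approximate decomposition into a martingale and the integral of an $L^2$-bounded process, for all $f$ in a dense algebra, implies relative compactness in Skorokhod space [4, Chapter 3, Theorems 9.1 and 9.4]. Each operation changes $f(m_t)$ by $O(\theta)$, so every limit process is continuous. It starts at $\mathbf m$, by Equation 7 and $m_0\to\mathbf m$ in probability.

*Averaging.* Put $N_t=L_t-\mathbf EL_t$. Each set $I_j$ meets at most $Kn^2$ others, so by (b) each $N_t$ is independent of each of the others with at most $Kn^2$ exceptions. Here $w_t\le K\theta^3$. Computing the variance in a Hilbert–Sobolev norm that dominates $\|\cdot\|_0$, we find for any deterministic set $J$ of times that
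$$\mathbf E\Big\|\sum_{t\in J}N_t\Big\|_0^2\le K\sum_tw_t\,n^2\theta^3\le K\theta. \tag{8}$$

Fix $s$ and $\delta>0$. In $\sum_{t\le t(s)}N_t(m_{t-1})$, only terms with $w_t>0$ matter, and for these $m_{t-1}=\Xi_n(\tau_{t-1})$. Round each $\tau_{t-1}$ down to a multiple of $\delta$. The resulting sum tends to $0$ in $L^1$, by Equation 8 applied to boundedly many groups of times.

The rounding error is at most $K\omega_n(\delta)\sum_t\|N_t\|_1$, where $\omega_n$ is the modulus of continuity of $\Xi_n$. The last sum is bounded in $L^2$, and $\lim_{\delta\to0}\limsup_n\mathbf E\omega_n(\delta)^2=0$ by the previous step. Hence $\sum_{t\le t(s)}N_t(m_{t-1})\to0$ in $L^1$.

*Identification.* By (d), the sum in Equation 7 now equals $\int_0^{s\wedge\tau}\mathcal Lf(\Xi_n(s'))\,ds'+o(1)$ in $L^1$. Every limit process therefore solves the martingale problem for $\mathcal L$ stopped at time $\tau$. Local uniqueness and non-explosion identify it with $\Xi(\cdot\wedge\tau)$. Finally, $m_T=\Xi_n(\tau+1)$ for large $n$. ∎

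## 3 Related Work

Sturm [2] proved the law of large numbers for inductive means in non-positively curved metric spaces. Cheng et al. [1] gave a short Riemannian proof and the clustering application from which our question comes. Later work includes Yokota's strong law under an upper curvature bound [5], the concentration inequalities of Brunel and Serres [6], Pischke's quantitative strong law under a first moment [7], and the $1/n$ rates of Boukhateb, Brunel and Stromme in large CAT$(\kappa)$ domains [8]. These results concern insertions only. They allow more general spaces than ours, but to our knowledge no earlier result bounds the error of the inductive mean under deletions.

The closest precedent for Theorem 2 comes from a different subject. Hairer [9, Theorem 1.2] showed that equations driven by suitably mollified and rescaled fractional Brownian motion with Hurst index at most $1/4$ converge to diffusions driven by the Lie brackets of the original vector fields. The mechanism, in which first-order noise disappears and its area survives, is the same as ours, and so is the form of the generator in Equation 2. His noise is Gaussian and stationary. Ours is generated by an arbitrary deletion schedule, and the main task is to find estimates that are uniform over schedules. The corrections used in the appendix follow the perturbed test function idea of Papanicolaou, Stroock and Varadhan [10].

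## 4 Applications

We now evaluate the theorems on some common schedules, assuming that $P$ is non-flat and that $\Xi$ does not explode. The statements are consequences of the theorems; no simulations are reported. Let $N$ be the number of insertions after the first $n$.

### 4.1 Sliding Windows and Random Replacement

A sliding window deletes the oldest sample after each insertion. There are $n$ younger samples present at each deletion, so $C=nN+O(n^2)$ and $Q=0$. The rate $1/n$ holds exactly when $N=O(n^2)$, and consistency holds exactly when $N=o(n^3)$. If $N/n^3\to\tau$, the estimate converges in law to $\Xi(\tau)$.

Recomputing the iFEE from the current window once every $n^2$ replacements therefore keeps the error at $O(1/n)$ at every time. The cost is $O(1/n)$ extra geodesic moves per replacement, and no longer order of restart period suffices.

Suppose instead that the deleted sample is chosen uniformly from those present. The number of younger samples is then uniform on $\{0,\dots,n\}$, independently at each deletion. If $N/n^3\to\tau$, then $C/n^4\to\tau/2$ in probability, and the limit is $\Xi(\tau/2)$.

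### 4.2 Updates in Batches

Let $b$ divide $n$, and alternate $b$ insertions with the deletion of the $b$ oldest samples, oldest first. The $l$-th member of a deleted batch has $\Delta=2l-b-1$. The batch thus contributes $b(b^2-1)/3$ to $Q$ and order $nb$ to $C$. The estimate is consistent if and only if
$$N=o\Big(\frac{n^4}{n+b^2}\Big).$$
Batches of size up to $\sqrt n$ leave the threshold unchanged, whereas $b=n$ lowers it from $n^3$ to $n^2$. No schedule is worse, because $c_j+\Delta_j^2\le Kn^2$ always.

## 5 Conclusions

Geodesic deletion makes the iFEE a fully dynamic estimator, but curvature gives it a finite lifetime. Up to constants, the accumulated error is determined by the number $C+Q$, which can be computed from the schedule without looking at the data. At constant sample size, the crossing number also determines the limit law.

Our results require compact support, sizes within a constant factor of one another, and a schedule that is independent of the data and inserts each sample once. The reassignments made by K-means depend on the data and may reinsert a sample. They are not covered here, and their analysis remains open.

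## References

1. Cheng, G., Ho, J., Salehian, H., Vemuri, B.C.: Recursive computation of the Fréchet mean on non-positively curved Riemannian manifolds with applications. In: Riemannian Computing in Computer Vision. Springer (2016)
2. Sturm, K.T.: Probability measures on metric spaces of nonpositive curvature. Contemp. Math. **338** (2003) 357–390
3. Stroock, D.W., Varadhan, S.R.S.: Multidimensional Diffusion Processes. Springer (1979)
4. Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley (1986)
5. Yokota, T.: Law of large numbers in CAT(1)-spaces of small radii. Calc. Var. Partial Differential Equations **57** (2018)
6. Brunel, V.E., Serres, J.: Concentration of empirical barycenters in metric spaces. In: Algorithmic Learning Theory (2024)
7. Pischke, N.: Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature. arXiv:2609.16439 (2026)
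8. Boukhateb, Y., Brunel, V.E., Stromme, A.J.: Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909 (2026)
9. Hairer, M.: Renormalisation in the presence of variance blowup. arXiv:2401.10868 (2024)
10. Papanicolaou, G.C., Stroock, D., Varadhan, S.R.S.: Martingale approach to some limit theorems. Duke Univ. Math. Series III (1977)
11. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22** (1994) 1679–1706
12. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. American Mathematical Society (2001)

## APPENDIX

We prove Proposition 1 in A.1–A.5, and the non-explosion claim in A.6. Juxtaposition of maps denotes composition. We write $g^*X=(Dg)^{-1}(X\circ g)$ and $[X,X']=DX'\cdot X-DX\cdot X'$.

Choose $r$ so that $S\subset\{|p|\le r\}$ and $f$ is constant on $\{|p|\ge r\}$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $\{|p|\le r+3\}$. In A.1–A.5, the symbols $V_x$, $\bar V$ and $W_x$ denote the fields multiplied by $\chi$, and $\varphi_x$ and $\psi$ denote the flows of the first two. The points $m_t$ remain the true estimates.

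All maps below are the identity outside a fixed ball. For maps with uniformly bounded derivatives of each order, the chain rule and Hölder's inequality give
$$(\mathrm{id}+X)(\mathrm{id}+X')=\mathrm{id}+X+X'+O_*(\delta\delta')\quad\text{if }X=O_*(\delta),\ X'=O_*(\delta'). \tag{9}$$

### A.1 Products of Maps Near the Identity

A sum of $k$ martingale differences, each $O_*(\delta)$, is $O_*(\delta\sqrt k)$. This is Burkholder's inequality in Hilbert space [11], applied in Sobolev spaces of high order and combined with Sobolev embedding.

**Lemma 1.** *Let $k\le\Lambda n$ and $\eta=\theta\sqrt k$. Let $a_l=\mathrm{id}+\theta U_l+\rho_l$ for $l\le k$, where the pairs $(U_l,\rho_l)$ are independent, $U_l=O(1)$, $\mathbf EU_l=0$ and $\rho_l=O(\theta^2)$. Put $A=a_k\cdots a_1$. Then $A^{\pm1}-\mathrm{id}$ is both $O(1)$ and $O_*(\eta)$, and*
$$A-\mathrm{id}=\theta\sum U_l+O_*(\eta^2),\qquad \mathbf E(A-\mathrm{id})=\sum\mathbf E\rho_l+O(\eta^3).$$

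*Proof.* Put $A_l=a_l\cdots a_1$. Since $a_l^{\pm1}=\mathrm{id}+O(\theta)$ and $k\theta\le\Lambda$, the $O(1)$ bounds follow from the chain rule and the discrete Gronwall inequality, by induction on the order of the derivative. Next,
$$A-\mathrm{id}=\theta\sum U_l\circ A_{l-1}+\sum\rho_l\circ A_{l-1}.$$
The first term is a martingale of size $O_*(\eta)$, and the second is $O(\eta^2)$. This gives the $O_*(\eta)$ bound for every $A_l-\mathrm{id}$, and also for $A^{-1}-\mathrm{id}=-(A-\mathrm{id})\circ A^{-1}$. It follows that the martingale $\theta\sum(U_l\circ A_{l-1}-U_l)$ is $O_*(\eta^2)$, and that $\sum(\rho_l\circ A_{l-1}-\rho_l)=O_*(\eta^3)$. Both expansions follow. ∎

### A.2 Removing the Mean Flow

For a smooth family of deterministic fields $F_\sigma$, $\sigma\in[\frac12,\Lambda]$, to be chosen shortly, put
$$\Psi_\sigma=\psi^{\log\sigma}\circ(\mathrm{id}+\theta F_\sigma),\qquad g_x(\sigma)=\Psi_\sigma^{-1}\,\varphi_x^{\log(\sigma/(\sigma-\theta))}\,\Psi_{\sigma-\theta}.$$
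Apart from the cutoff, an insertion that raises the size to $n\sigma$ acts on the point $\Psi_{\sigma_t}^{-1}(m_t)$ by $g_x(\sigma)$. A deletion from that size acts by $g_x(\sigma)^{-1}$.

The map $g_x(\sigma)$ is smooth in $(\theta,\sigma)$, and
$$g_x(\sigma)=\mathrm{id}+\theta U_x(\sigma)+\theta^2Y_x(\sigma)+O(\theta^3),\qquad U_x(\sigma)=\sigma^{-1}(\psi^{\log\sigma})^*W_x .$$
In particular $\mathbf EU_x(\sigma)=0$. If $Y^0$ is the coefficient obtained with $F=0$, direct expansion gives $Y=Y^0+[F,U]-\partial_\sigma F$. Choose $F$, by integrating twice, so that $\partial_\sigma^2F=\mathbf E(\partial_\sigma Y^0-DU\cdot\partial_\sigma U)$. Then
$$\mathbf E(\partial_\sigma Y-DU\cdot\partial_\sigma U)=0. \tag{10}$$

Put $\sigma_j^\pm=\max\{k_j^\pm/n,1\}$, $g_j^\pm=g_{x_j}(\sigma_j^\pm)$ and $U_j^\pm=U_{x_j}(\sigma_j^\pm)$. We claim that, for $j>n$, the map $\mu=(g_j^-)^{-1}g_j^+$ satisfies
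$$\mu-\mathrm{id}=\theta(U_j^+-U_j^-)+O(\theta^3|\Delta_j|)=O(\theta^2|\Delta_j|),\qquad \mathbf E(\mu-\mathrm{id})=O(\theta^4\Delta_j^2). \tag{11}$$

Consider $\mu(\sigma)=(g_j^-)^{-1}g_{x_j}(\sigma)$ between $\sigma_j^-$ and $\sigma_j^+=\sigma_j^-+\theta\Delta_j$. Its derivative is $\theta\partial_\sigma U+O(\theta^2)$, which proves the first statement. At $\sigma_j^-$ the derivative equals
$$\theta\,\partial_\sigma U+\theta^2(\partial_\sigma Y-DU\cdot\partial_\sigma U)+O(\theta^3),$$
and this has mean $O(\theta^3)$ by Equation 10. The second derivative is $\theta\partial_\sigma^2U+O(\theta^2)$, with mean $O(\theta^2)$. Since $|\Delta_j|\le\Delta_j^2$, Taylor's formula proves the second statement.

### A.3 The Slow Point

Define the deterministic linear operator
$$\mathcal D_jX=\mathbf E\big(X-(g_j^+)^*X\big),$$
where the expectation is over $x_j$ alone. Since $U_j^+$ is centered, $\|\mathcal D_jX\|_q\le K_q\theta^2\|X\|_{q+2}$. For $i\in I_j$, put
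$$\beta_{ij}=\theta\,\mathcal D_jU_i^- .$$
This field depends only on $x_i$, is centered, and is $O(\theta^3)$. It will cancel a conditional drift of order $\theta^3$ per crossing.

At any time, attach to each present sample the map
$$a_i=g_i^-\circ(\mathrm{id}+r_i),\qquad r_i=-\sum_{\substack{j:\ i\in I_j,\\ x_j\text{ not yet inserted}}}\beta_{ij}.$$
The field $r_i$ is centered and is $O(\theta^3b_i)$, hence $O(\theta^2)$. It is zero when $x_i$ is deleted. Each $a_i$ depends only on $x_i$, so Lemma 1 applies to products of these maps, with first-order terms $U_i^-$.

Arrange the present samples in a stack, with earlier deletion times nearer the top. Samples that are never deleted go at the bottom, newer above older. Let $G_t$ be the composition of the $a_i$ in this order, with the top map applied last, and define
$$z_t=G_t^{-1}\Psi_{\sigma_t}^{-1}(m_t).$$
Lemma 1 gives $G_t-\mathrm{id}=O_*(\theta^{1/2})$, which proves (a).

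We next dispose of the cutoff. Define $\tilde z_t$ like $z_t$, but perform operation $t$ on $m_{t-1}$ with the cut-off flow. Each operation runs a flow for time at most $\theta$. So for large $n$ the true and cut-off updates agree if $|m_{t-1}|\le r+2$, and otherwise both have norm at least $r+1$.

The field $\bar V$ points weakly inward on spheres of radius at least $r$, because the corresponding balls are convex and contain $S$. Thus $\psi^{-\log\sigma}$ does not decrease norms there. If $\|G_t-\mathrm{id}\|_0\le\frac12$ and $n$ is large, it follows that either $z_t=\tilde z_t$ or both have norm at least $r$. In either case $f(z_t)=f(\tilde z_t)$. The exceptional event has probability smaller than any power of $\theta$, so
$$f(z_t)-f(\tilde z_t)=O_*(\theta^6). \tag{12}$$

If operation $t$ deletes $x_i$, then $x_i$ is on top of the stack and $a_i=g_i^-$. Hence $\tilde z_t=z_{t-1}$, and the proposition holds at this time with $L_t=0$.

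### A.4 One Insertion

Suppose that operation $t$ inserts $x_j$. Write $\mathbf E'$ for expectation over $x_j$ alone, and put
$$g=g_j^+,\qquad \eta=\theta\sqrt{c_j},\qquad w=w_t=\theta^2\eta^2+\theta^4\Delta_j^2,\qquad \bar w=w+\theta^4b_j .$$
Note that $\eta\le K\theta^{1/2}$ and $\bar w\le K\theta^2$.

The samples above $x_j$ in the new stack are exactly those indexed by $I_j$. Let $A$ and $A'$ be the products of their maps before and after the insertion, and let $B$ be the product of the remaining old maps. Then $G_{t-1}=AB$ and $G_t=A'a_jB$. Therefore
$$\tilde z_t=B^{-1}\kappa B(z_{t-1}),\qquad \kappa=a_j^{-1}A'^{-1}gA=\lambda\mu\nu\gamma,$$
where $\mu$ is as in Equation 11 and
$$\lambda=(\mathrm{id}+r_j)^{-1},\qquad \nu=g^{-1}A'^{-1}Ag,\qquad \gamma=g^{-1}A^{-1}gA .$$
If $c_j=0$, then $\nu=\gamma=\mathrm{id}$. In estimating these two factors we may thus assume that $\eta\ge\theta$.

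**The commutator $\gamma$.** Put $\alpha=A-\mathrm{id}$. Replace $A$ by $A_s=\mathrm{id}+s\alpha$ in the definition of $\gamma$, and regard the $\theta$ in $g$ as a free parameter, with $\sigma_j^+$ fixed. On the event $\|\alpha\|_1\le\frac12$, the resulting map $\gamma(\theta,s)$ is smooth for $s\in[0,1]$. By the chain rule, any derivative involving $l$ differentiations in $s$ is bounded by $K\|\alpha\|_q^l$ for some $q$. Moreover,
$$\gamma(\theta,0)=\gamma(0,s)=\mathrm{id},\qquad \partial_\theta\gamma(0,s)=A_s^*U_j^+-U_j^+,$$
and the last field is centered under $\mathbf E'$.

Expand in $s$ to write $\gamma-\mathrm{id}=\gamma_1+\gamma_2+\gamma_3$. Here $\gamma_1=\alpha-g^*\alpha$ is linear in $\alpha$, $\gamma_2$ is quadratic, and $\gamma_3$ is the remainder. Expanding each term in $\theta$ gives
$$\gamma_l=O_*(\theta\eta^l),\qquad \mathbf E'\gamma_l=O_*(\theta^2\eta^l)\qquad(l=1,2,3). \tag{13}$$
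On the complementary event, keep the formulas for $\gamma_1,\gamma_2$ and define $\gamma_3$ by subtraction. All three terms are $O(1)$ there. The event does not involve $x_j$ and has probability smaller than any power of $\theta$, so Equation 13 is unaffected.

We have $\mathbf E'\gamma_1=\mathcal D_j\alpha$. The same expansion in $\theta$ shows that $\mathbf E'\gamma_2=\mathcal Q_j(\alpha,\alpha)$, for a deterministic bilinear operator satisfying
$$\|\mathcal Q_j(X,X')\|_q\le K_q\theta^2\|X\|_{q+3}\|X'\|_{q+3}.$$
By Lemma 1, $\alpha=\theta\sum_{i\in I_j}U_i^-+O_*(\eta^2)$. Also $\gamma_1=\theta[\alpha,U_j^+]+O_*(\theta^2\eta)$. Hence
$$\gamma-\mathrm{id}=\theta^2\sum_{i\in I_j}[U_i^-,U_j^+]+O_*(\theta\eta^2),\qquad \mathbf E'(\gamma-\mathrm{id})=\sum_{i\in I_j}\beta_{ij}+O_*(\theta^2\eta^2). \tag{14}$$

**The correction $\nu$.** Number the members of $I_j$ from the bottom up by $l=1,\dots,c_j$. Write $a_l,a_l'$ for their old and new maps, $A_l,A_l'$ for the partial products, and $\beta_l$ for the corresponding $\beta_{ij}$. Then
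$$a_l'^{-1}a_l=(\mathrm{id}+r_l+\beta_l)^{-1}(\mathrm{id}+r_l)=\mathrm{id}-\beta_l+O(\theta^5),$$
and consequently
$$A_l'^{-1}A_l=A_{l-1}'^{-1}A_{l-1}-\big(D(A_{l-1}'^{-1})\cdot\beta_l\big)\circ A_{l-1}+O(\theta^5).$$
The subtracted terms are martingale differences in $l$. By Lemma 1 they differ from $\beta_l$ by $O_*(\theta^3\eta)$. So $\zeta=A'^{-1}A-\mathrm{id}$ satisfies
$$\zeta=-\sum_{i\in I_j}\beta_{ij}+O_*(\theta^2\eta^2),\qquad \zeta=O_*(\theta^2\eta),\qquad \mathbf E\zeta=O(\theta^3\eta^2). \tag{15}$$
Since $\nu=\mathrm{id}+g^*\zeta+O_*(\theta^4\eta^2)$ and $\mathbf E'g^*\zeta=\zeta-\mathcal D_j\zeta$, we obtain
$$\nu-\mathrm{id}=O_*(\theta^2\eta),\qquad \mathbf E'(\nu-\mathrm{id})=\zeta+O_*(\theta^3\eta^2). \tag{16}$$

**The factor $\lambda$.** The field $r_j$ is centered and $\theta^6b_j^2\le\Lambda\theta\bar w$. Thus $\lambda-\mathrm{id}=O(\sqrt{\theta\bar w})$ and $\mathbf E'(\lambda-\mathrm{id})=O(\theta\bar w)$.

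**Proof of (b).** Define
$$\xi=\theta(U_j^+-U_j^-)+\theta^2\sum_{i\in I_j}[U_i^-,U_j^+],\qquad h=\mathbf E'(\mu\nu\gamma-\mathrm{id}).$$
Then $\xi=O_*(\sqrt w)$. Equations 9, 11, 13 and 16 give
$$h=\zeta+\mathbf E'(\gamma-\mathrm{id})+O_*\big(\theta^4\Delta_j^2+\theta^3|\Delta_j|\eta+\theta^3\eta^2\big). \tag{17}$$
The sums of the $\beta_{ij}$ in Equations 14 and 15 cancel, so $h=O_*(w)$. Including the factor $\lambda$, we have
$$\kappa-\mathrm{id}=\xi+O_*(\sqrt{\theta\bar w}),\qquad \mathbf E'(\kappa-\mathrm{id})=h+O_*(\theta^{1/2}\bar w).$$
Set
$$L_t=Df\cdot h+\tfrac12\mathbf E'D^2f(\xi,\xi).$$
This function is $O_*(w)$ and depends only on $(x_i)_{i\in I_j}$.

Put $\tilde f=f\circ B^{-1}$ and $p=B(z_{t-1})$, both of which are $\mathcal F_{t-1}$-measurable. Taylor's formula for $\tilde f(\kappa(p))$ gives
$$\mathbf E'f(\tilde z_t)-f(z_{t-1})=\Big(D\tilde f\cdot h+\tfrac12\mathbf E'D^2\tilde f(\xi,\xi)\Big)(p)+O_*(\theta^{1/2}\bar w).$$
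By Lemma 1, both $\tilde f-f$ and $p-z_{t-1}$ are $O_*(\theta^{1/2})$. The right side is therefore $L_t(z_{t-1})+O_*(\theta^{1/2}\bar w)$. Together with Equation 12, this proves (b).

### A.5 Non-Degeneracy and the Generator

**Proof of (c).** Here $\mathbf EL_t(0)=\mathbf E|\xi(0)|^2$. The summands of $\xi(0)$ are orthogonal in $L^2$, because the $i$-th bracket is centered in $x_i$ given all other samples. It suffices to show that, for $\sigma,\sigma'\in[1,\Lambda]$ and independent $x,y\sim P$,
$$\mathbf E\big|(U_x(\sigma)-U_x(\sigma'))(0)\big|^2\ge c|\sigma-\sigma'|^2,\qquad \mathbf E\big|[U_x(\sigma),U_y(\sigma')](0)\big|^2\ge c .$$

Write $H_x$ for $H_x(0)$. In our normal coordinates, $W_x(0)=x$, $DW_x(0)=H-H_x$ and $D\psi^s(0)=e^{-sH}$. Thus $U_x(\sigma)(0)=\sigma^{H-I}x$. Projecting onto an eigenvector of $H$ whose eigenvalue is not $1$ proves the first inequality, since $P$ has a density.

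By continuity and compactness, the second inequality holds unless the bracket vanishes at $0$ almost surely for some $\sigma,\sigma'$. Suppose that it does. Put $s=\log(\sigma'/\sigma)$ and $X_y=(\psi^s)^*W_y$. Pull-backs preserve brackets, so almost surely
$$0=[W_x,X_y](0)=DX_y(0)\,x+(H_x-H)e^{sH}y .$$
By Fubini's theorem and the existence of a density, we can choose a basis of vectors $y$ for each of which this holds for $P$-almost every $x$. It follows that $H_x-H=\mathcal A(x)$ almost surely, for some linear matrix-valued function $\mathcal A$.

The identity $H_xx=x$ now gives $(H-I)x+\mathcal A(x)x=0$ on a set of positive Lebesgue measure. This polynomial must vanish identically. Its linear part yields $H=I$, a contradiction.

**Proof of (d).** For a replacement schedule, $\Delta_j=0$ and $\sigma_j^+=\sigma_i^-=1+\theta$ for all $i\in I_j$. Write $U=U_x(1+\theta)=W_x+O(\theta)$. Orthogonality gives
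$$\mathbf E\,D^2f(\xi,\xi)=w\,\mathbf E\,D^2f(Z,Z)+O(\theta w). \tag{18}$$
By Equations 13, 15 and 17,
$$\mathbf Eh=\mathcal D_j\mathbf E\alpha+\mathbf E\mathcal Q_j(\alpha,\alpha)+O(\theta^2\eta^3).$$
Each $r_i$ is centered and $O(\theta^2)$, so $\mathbf E(a_i-\mathrm{id})=\mathbf E(g-\mathrm{id})+O(\theta^3)$. Lemma 1 then gives
$$\mathbf Eh=c_jv+O(\theta^2\eta^3),\qquad v=\mathcal D_j\mathbf E(g-\mathrm{id})+\theta^2\,\mathbf E\mathcal Q_j(U,U).$$

To compute $v$, let $\hat g$ be an independent copy of $g$, and write $g^{-1}\hat g^{-1}g\hat g=\mathrm{id}+\omega$. The expansion of $\gamma$ with $A=\hat g$ and $\eta=\theta$ shows that
$$\mathbf E\omega=v+O(\theta^5),\qquad \omega=\theta^2Z+O_*(\theta^3).$$
Exchanging $g$ and $\hat g$ inverts this commutator and preserves its law. The inverse is $\mathrm{id}-\omega+D\omega\cdot\omega+O_*(\theta^6)$. Hence $2\mathbf E\omega=\theta^4\mathbf E(DZ\cdot Z)+O(\theta^5)$, and so
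$$\mathbf Eh=\tfrac12w\,\mathbf E(DZ\cdot Z)+O(\theta^{1/2}w).$$
Combine this with Equation 18 and the identity $Z(Zf)=Df\cdot(DZ\cdot Z)+D^2f(Z,Z)$. The cutoff equals $1$ near the support of $Df$, so the result is $w\mathcal Lf+O(\theta^{1/2}w)$. This proves (d) and completes the proof of Proposition 1. ∎

### A.6 Non-Explosion on Symmetric Spaces

We return to the fields without cutoff. Let $\mathscr M$ be symmetric, put $\varrho=1+\mathbf d(\cdot,\mathbf m)$, and let $a,b\in S\cup\{\mathbf m\}$. Non-positive curvature gives $|V_a-V_b|\le\mathbf d(a,b)\le K$.

The curvature tensor is parallel, and $-R(\cdot,v)v$ is the restriction of $(\operatorname{ad}v)^2$ to the tangent space, with $\operatorname{ad}v$ self-adjoint [12]. The Jacobi equation therefore shows that $H_a$ is obtained by applying the function $t\coth t$ to $\operatorname{ad}V_a$. This function is Lipschitz on $\mathbb R$, and hence on self-adjoint operators in the Hilbert–Schmidt norm. Consequently
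$$|H_a|\le K\varrho,\qquad |H_a-H_b|\le K,\qquad |\nabla H_a|\le K|\nabla V_a|\le K\varrho .$$

From $H_aV_a=V_a$ we get $[V_a,V_b]=(H_a+H_b-I)(V_b-V_a)$, which has norm at most $K\varrho$. For $\Phi=1+\frac12\mathbf d^2(\cdot,\mathbf m)$, the same identity gives
$$-[V_a,V_b]\Phi=\big\langle V_b-V_a,\ H_a(V_{\mathbf m}-V_a)+H_b(V_{\mathbf m}-V_b)+V_a+V_b-V_{\mathbf m}\big\rangle .$$
The first entry and its covariant derivative are bounded. The second entry and its covariant derivative are at most $K\varrho$. So the gradient of $[V_a,V_b]\Phi$ is at most $K\varrho$.

Since $Z$ is a signed sum of three averages of such brackets, $|\mathcal L\Phi|\le K\varrho^2\le K\Phi$. A diffusion that admits a proper positive function $\Phi$ with $\mathcal L\Phi\le K\Phi$ does not explode [3, Theorem 10.2.1]. ∎
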